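# A Fourth-Root Law for Learning Diverse Recommendations with Independent Slots

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much of the learning in a $k$-slot recommender has to be sequential. In our model the slots draw their articles independently, and their distributions stay fixed within each of $r$ stages. For a large catalog and polynomially many users, we show that the best fraction of the optimal click rate that can be guaranteed is $\Theta(\min\{1,r^4/k\})$. Our algorithm reaches $1-1/e-\epsilon$ in $O(k^{1/4}/\epsilon)$ stages. This is faster than is possible for general submodular objectives, which need $\Omega(\sqrt k)$ rounds.

## 1 Introduction

A site with room for $k$ articles wants as many visitors as possible to find at least one they like. Tastes are correlated, so an article's worth depends on what else is displayed. This appears to impose an order on learning, with each slot waiting until the slots before it have settled.

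(Kohli, Salek, and Stoddard 2013) drew attention to this waiting. They observed that the Ranked Bandit Algorithm (RBA) of (Radlinski, Kleinberg, and Joachims 2008) effectively learns its slots one after another. As a remedy they proposed the Independent Bandit Algorithm (IBA), whose slots learn in parallel and converge to the $k$ most popular articles.

These methods are two extremes. The target of IBA can be found in one stage of experiments, but it may satisfy only an $O(1/k)$ fraction of the users that an optimal set satisfies. The target of RBA satisfies a $1-1/e$ fraction, but it is built in $k$ stages. Both methods run one sampler per slot. How many stages does that architecture really need, and what does each additional stage buy?

### 1.1 Our Contributions

We answer this question up to constant factors. For a large catalog, $r$ stages buy a $\Theta(\min\{1,r^4/k\})$ fraction of the optimum (Corollary 1).

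Our first contribution is an algorithm that reaches $1-1/e-\epsilon$ in $O(k^{1/4}/\epsilon)$ stages, whatever the number $n$ of articles (Theorem 1). For large $n$ its number of users is nearly linear in $n$. It needs to know only whether each user clicked on something.

Our second contribution is a matching lower bound, valid even when every click is observed and computation is unlimited (Theorem 2). It covers independent slots and a wider class that includes the duplicate removal of IBA. It does not cover arbitrary coordination between slots.

The algorithm also works with value queries. It therefore separates the round complexity of maximum coverage from that of general submodular maximization (Proposition 1).

## 2 Previous Work

Work on abandonment has mostly measured regret and allowed an update after every user (Radlinski, Kleinberg, and Joachims 2008; Streeter and Golovin 2008; Pasteris et al. 2024). Limits on the number of updates were studied for ordinary bandits by (Perchet et al. 2016).

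The closest literature concerns adaptive rounds in monotone submodular maximization. Greedy takes $k$ rounds, and $O(\epsilon^{-2}\log n)$ rounds suffice for $1-1/e-\epsilon$ (Balkanski, Rubinstein, and Singer 2019; Ene and Nguyen 2019; Fahrbach, Mirrokni, and Zadimoghaddam 2019). For fixed $\epsilon$, our bound improves on both when $\log n\gg k^{1/4}$. The lower bounds of (Balkanski and Singer 2018) and (Li, Liu, and Vondrák 2020) hide a chain of layers. They concern general submodular functions and do not apply to click probabilities, which are coverage functions.

Our algorithm builds on approximate inclusion–exclusion (Linial and Nisan 1990), decreasing thresholds (Badanidiyuru and Vondrák 2014), and sampling followed by pruning (Karp, Upfal, and Wigderson 1988; Kumar et al. 2013). It also uses the reweighting of (Clarkson 1995), with a polynomially large multiplier as in (Assadi, Karpov, and Zhang 2019).

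Our lower bound starts from an idea of (Balkanski, Rubinstein, and Singer 2017). To rule out optimization from samples, they built two coverage functions that agree on small sets and differ on large ones. The main new step here is to nest such disguises so that their costs add across levels instead of multiplying.

## 3 Problem Formalization

There are $n$ articles and $k$ slots, with $2\le k\le n$. A user is the set $X\subseteq[n]$ of articles she likes, drawn independently from an unknown distribution $D$. When shown $S$, she clicks on $X\cap S$. Write
$$f(S)=\Pr[X\cap S\ne\emptyset],\qquad f(a\mid S)=f(S\cup\{a\})-f(S),\qquad OPT=\max_{|S|\le k}f(S).$$
Since $f$ is monotone and submodular, every $S$ satisfies
$$OPT\le f(S)+k\max_a f(a\mid S).\tag{1}$$

An *$r$-stage learner* begins each stage by choosing a number of users and a distribution over slates, based on everything it has seen. Each user in the stage receives an independent slate from that distribution. Slots may be empty, and a repeated article counts once. The learner sees all slates and clicks when the stage ends. After at most $r$ stages it outputs a set of at most $k$ articles.

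The learner has *independent slots* if each of its slate distributions is a product over the $k$ slots. More generally, it has *width $K$* if in each stage there is a vector $p\ge0$ with $\sum_ap_a\le K$ such that every slot, given the earlier slots, shows $a$ with probability at most $p_a$.

Independent slots have width $k$, and a mixture of $w$ product distributions has width $wk$. If each slot's distribution is conditioned on avoiding the articles already shown, as in IBA, the width is at most $k^2$. To see this, bound a slot's $k-1$ largest probabilities by 1 and rescale its other probabilities to sum to 1.

Popularity alone gives no constant guarantee. Suppose that with probability $2/(k+1)$ the user likes articles $1,\dots,k$, and that for each $1\le i<k$, with probability $1/(k+1)$ she likes only article $k+i$. Then $OPT=1$, while the $k$ most popular articles have value $2/(k+1)$. The $1-1/e$ guarantee stated for this set by (Kohli, Salek, and Stoddard 2013) therefore fails for $k\ge3$. The correlation gap of (Agrawal et al. 2010) limits how much correlation can raise a set's value, whereas that guarantee needs a limit on how much it can lower it.

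## 4 The Staged Problem

To add many articles in one stage, we must certify that they overlap little. We can only afford to test a few new articles at a time. We first show how tests of $t+1$ articles give certificates for sets of $t^3$ articles. We then show how to make progress when the certificates fail.

### 4.1 Bounding Overlaps

Fix a set $S$. The *overlap* of an article $a$ with a set $A$ is
$$\mathrm{ov}(a,A)=f(a\mid S)-f(a\mid S\cup A)=\Pr[X\cap S=\emptyset,\ a\in X,\ X\cap A\neq\emptyset].$$
It is nondecreasing in $A$. The next lemma uses the Chebyshev argument of (Linial and Nisan 1990).

**Lemma 1.** *Let $t\ge1$ be an integer and let $|A|<t^3$. There is an explicit linear combination $U(a,A)$ of the numbers $1-f(S\cup J)$, for $J\subseteq A\cup\{a\}$ and $|J|\le t+1$, such that*
$$\mathrm{ov}(a,A)\le U(a,A)\le(t+1)\,\mathrm{ov}(a,A).$$
*The absolute values of its coefficients sum to at most $(16t^3)^t$.*

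*Proof.* Let $T_t$ be the Chebyshev polynomial of degree $t$, and put $\beta=T_t(1+2/t^3)$. Since $T_t$ is convex on $[1,\infty)$ with $T_t(1)=1$ and $T_t'(1)=t^2$, we have $\beta\ge1+2/t$. Define
$$P(z)=\frac{\beta-T_t\big(1+2(1-z)/t^3\big)}{\beta-1}.$$
Then $P(0)=0$. As $|T_t|\le1$ on $[-1,1]$, we also have $1\le P(z)\le t+1$ for $1\le z\le t^3$. Hence
$$U(a,A)=E\big[\mathbf 1\{X\cap S=\emptyset,\ a\in X\}\,P(|X\cap A|)\big]$$
satisfies both inequalities.

Newton's formula gives $P(z)=\sum_{i=1}^tc_i\binom zi$ with $|c_i|\le2^t(t+1)$. By inclusion–exclusion,
$$U(a,A)=\sum_{I\subseteq A,\ 1\le|I|\le t}c_{|I|}\sum_{J\subseteq I\cup\{a\}}(-1)^{|J|}\big(1-f(S\cup J)\big).$$
There are at most $t^{3t}$ sets $I$. The coefficients therefore have absolute sum at most $t^{3t}\,2^t(t+1)\,2^{t+1}\le(16t^3)^t$. □

### 4.2 Certified Greedy Approach

Each iteration of Algorithm 1 samples articles whose marginal value is near a threshold $\lambda$ and tries to accept $t^3$ of them. If it falls short, then all but an $n^{-\Omega(1/t)}$ fraction of the candidates, by weight, lose an $\Omega(\epsilon/t)$ share of their marginal value. Weights that are exponential in the marginal value ensure that this happens only $O(t)$ times per threshold. Balancing $t$ such iterations against $k/t^3$ full ones gives $t\approx k^{1/4}$.

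The algorithm is given $\epsilon\in(0,1)$ and a number $v$ with $0<v\le OPT$. It uses
$$\delta=\epsilon/5,\qquad h=\lfloor(2k)^{1/4}\rfloor+1,\qquad \Delta=\frac{\delta v}{16kh},$$
and a large absolute constant $C$.

**Algorithm 1** Certified Greedy

```
 1: S ← ∅;  λ ← 1;  G ← 0;  u_a ← 1 for every article a
 2: loop
 3:   Stage I: estimate g_a ∈ [f(a|S), f(a|S)+Δ] for every a;
        u_a ← min(u_a, max(g_a, Δ))
 4:   while max_a u_a < λ and G < 2kλ do λ ← λ/(1+δ)
 5:   if G ≥ 2kλ then return S
 6:   t ← largest power of two with t^4 ≤ max(1, G/λ)
      R ← 4 n^(1/(2t+2));  η ← δλ/(4(t+1));  m ← ⌈C R t^3 ln n⌉
 7:   w_a ← R^((u_a − λ)/η) if u_a ≥ λ, and 0 otherwise
 8:   draw a_1,…,a_m independently, in proportion to w
 9:   Stage II: estimate Û(a,A) ∈ [U(a,A), U(a,A)+Δ] for every
        sampled a and every set A of fewer than t^3 sampled articles
10:   A ← ∅
11:   for i = 1…m do
12:     if |A| < t^3 and |S|+|A| < k−h and Û(a_i,A) ≤ δλ
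          then A ← A ∪ {a_i}
13:   S ← S ∪ A;  G ← G + λ|A|
14:   if |S| = k−h then return S
```

Both stages display $S$ in fixed slots. In Stage I, one further slot is uniform over the $n$ articles and "empty". In Stage II, $t+1$ further slots are independent and uniform over the sampled articles and "empty". The algorithm thus has independent slots. It estimates each needed value $f(S\cup J)$ by the fraction of users who clicked among those shown $S\cup J$.

**Theorem 1.** *Given $\epsilon$ and $v$, a learner with independent slots can output a set $S$ with $E[f(S)]\ge(1-1/e-\epsilon)\,OPT$ using $O(k^{1/4}/\epsilon)$ stages and*
$$O\!\left(\frac{k^3}{\epsilon^3v^2}\Big(n\log n+k^{O(k^{1/4})}\Big)\right)$$
*users. It observes only whether each user clicked.*

*Proof.* If $h>\delta k$, then $k=O(k^{1/4}/\epsilon)$. Ordinary greedy, with marginal values estimated to within $\delta v/(2k)$ and total failure probability $\delta$, then meets all the bounds. So assume $h\le\delta k$, which implies $\delta\ge1/n$, and run Algorithm 1. We first analyze it assuming that all estimates lie in the stated intervals.

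*Value.* Each $u_a$ is nonincreasing, and $f(a\mid S)\le u_a\le(1+\delta)\lambda$ throughout. After line 3 we also have $u_a\le f(a\mid S)+\Delta$. An accepted article adds at most $(1+\delta)\lambda$ to the value, so $f(S)\le(1+\delta)G$.

Whenever line 6 is reached we have $G<2kλ$, and (1) gives $v\le3(1+\delta)k\lambda\le4k\lambda$. We also have $t+1\le h$, so there are enough free slots and $\Delta\le\eta\le\delta\lambda/8$. By Lemma 1, an accepted article adds
$$f(a\mid S)-\mathrm{ov}(a,A)\ge\lambda-\Delta-\delta\lambda\ge(1-2\delta)\lambda.$$
Hence $f(S)\ge(1-2\delta)G$. Put $\gamma=(1-2\delta)/(1+\delta)\ge1-3\delta$.

If the algorithm returns in line 5, then (1) gives $OPT\le f(S)+(1+\delta)G/2\le(1+\frac1{2\gamma})f(S)$. Thus $f(S)\ge\frac23\gamma\,OPT$. If it returns in line 14, then by (1) each of its $k-h$ acceptances closed at least a $\gamma/k$ fraction of the gap to $OPT$. Thus $f(S)\ge(1-e^{-(1-4\delta)})\,OPT$. In both cases $f(S)\ge(1-1/e-4\delta)\,OPT$.

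*The sample.* Fix an iteration and let $W=\sum_aw_a$. Call $a$ *fresh for $A$* if $\mathrm{ov}(a,A)\le2\eta$. A fresh article passes the overlap test, because $\hat U(a,A)\le2(t+1)\eta+\Delta\le\delta\lambda$.

Call the sample *representative* if the following holds for every $I\subseteq[m]$ with $|I|<t^3$: when the articles fresh for $\{a_i:i\in I\}$ have total weight above $W/R$, some $a_j$ with $j\notin I$ is among them. Conditioning on the draws in $I$ and taking a union bound, this fails with probability at most
$$m^{t^3}e^{-(m-t^3)/R}.$$
By taking $C$ large, we make this smaller than any fixed power of $1/n$. Assume that every sample is representative.

Call an iteration *full* if it accepts $t^3$ articles, and *short* if it accepts fewer and does not return. In a short iteration, each rejected draw was not fresh when it was examined, so it is not fresh for the final $A$. The articles that are fresh for the final $A$ therefore weigh at most $W/R$. Every other article loses more than $2\eta$ in marginal value. Its $u_a$ then falls by at least $2\eta-\Delta\ge\eta$ in the next Stage I.

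*Number of stages.* Consider consecutive iterations that share the same $\lambda$ and $t$. Along them $W$ is nonincreasing, and
$$1\le W\le nR^{4(t+1)}\le R^{6(t+1)}.$$
By the previous paragraph, a short iteration multiplies $W$ by at most $2/R\le R^{-1/2}$. So at most $12(t+1)+1$ of these iterations are short.

The ratio $\rho=G/\lambda$ never decreases. It is at least 1 after the first iteration, because every article is fresh for $\emptyset$. Every later iteration with parameter $t$ therefore has $t^4\le\rho<16t^4$ at line 6. A full iteration raises $\rho$ by $t^3$, so at most $15t$ of them are full. Lowering $\lambda$ multiplies $\rho$ by $1+\delta$, so they involve $O(1/\delta)$ values of $\lambda$.

Hence $O(t/\delta)$ iterations use parameter $t$. Summing over powers of two up to $(2k)^{1/4}$ gives $O(k^{1/4}/\delta)$ iterations, each of at most two stages. The learner simply stops if it ever exceeds this bound.

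*Number of users.* We apply Chernoff and Hoeffding bounds with failure probability a large fixed power of $1/n$. Each quantity is estimated to within $\Delta/2$ and then shifted up by $\Delta/2$. Stage I needs $O(n\log n/\Delta^2)$ users.

In Stage II, each set $J$ of at most $t+1$ sampled articles is drawn with probability at least $(m+1)^{-(t+1)}$. By Lemma 1 it suffices to estimate $f(S\cup J)$ to within $\Delta/(2(16t^3)^t)$. Since $R^{t+1}=4^{t+1}\sqrt n$, the number of users needed is
$$O\big((m+1)^{t+1}(16t^3)^{2t}\,t\log n/\Delta^2\big)\le\sqrt n\,(\ln n)^{t+2}(2t)^{O(t)}/\Delta^2\le\big(n+(2t)^{O(t)}\big)/\Delta^2.$$
The last step uses $(\ln n)^{t+2}\le(4t+8)^{t+2}n^{1/4}$ and $n^{3/4}y\le n+y^4$. Summing over the iterations gives the stated bound.

Finally, there are $O(n^2)$ iterations and $\delta\ge1/n$. We may therefore choose the constants so that all estimates are accurate and all samples are representative with probability at least $1-\delta$. This gives $E[f(S)]\ge(1-1/e-5\delta)\,OPT$. □

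## 5 Hardness Results

We now show that the exponent 4 cannot be improved for independent slots. The hard instance hides $k$ articles with disjoint audiences at a leaf of a tree. Each stage reveals at most one more step of the path to that leaf.

**Populations.** A *population* $\mu$ is a finite nonnegative measure on nonempty sets of articles. Any mass that an operation sends to the empty set is discarded. Write $|\mu|$ for the total mass, and $\mu[J]$ for the mass of the sets containing $J$. For a fixed integer $t\ge1$, write $\mu\equiv\nu$ if $\mu[J]=\nu[J]$ whenever $1\le|J|\le t$.

To *erode* $\mu$ by a random set $Z$ is to replace each $X$ by $X\setminus Z$, with $Z$ drawn independently. This multiplies $\mu[J]$ by $\Pr[J\cap Z=\emptyset]$. Erosion is thus linear and preserves $\equiv$, and it does not increase total mass.

Let $\mathcal P$ be a random family of pairwise disjoint sets, called *blocks*. Let $I(\mathcal P)$ be the population that gives each set the probability that it is a block. Let $Q_q(\mathcal P)$ be the law of the union obtained by drawing $\mathcal P$ and keeping each block independently with probability $q$. For a measure $\sigma$ on $(0,1]$, put $Q_\sigma(\mathcal P)=\int Q_q(\mathcal P)\,d\sigma(q)$.

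The mass of $I(\mathcal P)$ can be huge. The next lemma says that, once a light mask is added, a small population imitates it.

**Lemma 2.** *For every $\theta\in(0,1]$ there are nonnegative measures $\sigma,\tau$ on $(0,1]$, with $\int q\,d\sigma\le\theta$ and $|\sigma|+|\tau|\le8t^2/\theta$, such that every random family of blocks satisfies*
$$I(\mathcal P)+Q_\sigma(\mathcal P)\equiv Q_\tau(\mathcal P).$$

*Proof.* Put $\alpha=1/(4t^2)$, and let $\phi$ be a polynomial of degree below $t$. Markov's polynomial inequality says that $\|\phi'\|_{[0,1]}\le2t^2\|\phi\|_{[0,1]}$ in the supremum norm. It follows that $\|\phi\|_{[0,1]}\le\|\phi\|_{[\alpha,1]}+\frac12\|\phi\|_{[0,1]}$, and therefore
$$|\phi(0)-\phi(\theta\alpha)|\le\theta\alpha\cdot4t^2\|\phi\|_{[\alpha,1]}=\theta\|\phi\|_{[\alpha,1]}.$$
By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu=\nu^+-\nu^-$ on $[\alpha,1]$, of total variation at most $\theta$, with $\phi(0)-\phi(\theta\alpha)=\int\phi\,d\nu$ for all such $\phi$.

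Let $d\sigma=d\nu^-/q$. Let $\tau$ be $d\nu^+/q$ plus an atom of mass $1/(\theta\alpha)$ at $\theta\alpha$. Then $\int q\,d\sigma\le\theta$ and $|\sigma|+|\tau|\le4t^2\theta+4t^2/\theta$, and
$$\phi(0)+\int q\,\phi(q)\,d\sigma=\int q\,\phi(q)\,d\tau.\tag{2}$$

Now let $1\le|J|\le t$. We have
$$Q_q(\mathcal P)[J]=E\big[\mathbf 1\{\text{the blocks cover }J\}\;q^{\#\{\text{blocks meeting }J\}}\big].$$
This equals $q\,\phi(q)$ for a polynomial $\phi$ of degree below $t$. Here $\phi(0)$ is the probability that a single block contains $J$, which is $I(\mathcal P)[J]$. Equation (2) gives the claim. □

**Instances.** Take a complete $B$-ary tree of depth $d$ with $k$ articles at each leaf, and let $V_x$ be the set of articles under node $x$. Fix $\sigma,\tau$ from Lemma 2 with $\theta=1/(4d)$.

Working upward from the leaves, we give each node $x$ a random family $\mathcal P_x$ of blocks in $V_x$ and a *mask* population $\Lambda_x$ on subsets of $V_x$. We put
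$$M_x=I(\mathcal P_x)+\Lambda_x.$$
Let $\Pi_x$ be a random multiset containing each set $Y$ an independent Poisson number of times, with mean $\Lambda_x(\{Y\})$. Let $\mathcal E_x$ denote erosion by the union of $\Pi_x$.

At a leaf, the blocks are the $k$ singletons and the mask is zero. At an internal node $x$ we proceed as follows.

1. Independently for each child $y$, take independent copies of $\mathcal P_y$ and $\Pi_y$ and pool their members. Delete from every member each article that lies in two or more members, counted with multiplicity. Call the resulting disjoint family $\mathcal P_y^*$.
2. Let $\mathcal P_x$ be the union of the families $\mathcal P_y^*$ over all children.
3. Let $\mathcal H_x$ be the same union over a random set of children, each included independently with probability $1/2$. Set $\Lambda_x=4Q_\sigma(\mathcal H_x)$.

Any given article belongs to the union of $\Pi_x$ with probability at most
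$$\Lambda_x[\{a\}]\le4\cdot\tfrac12\int q\,d\sigma\le\frac1{2d}.\tag{3}$$

The point of the construction is that $M_x$, which treats all children alike, can conceal any one of them at a small additive cost.

**Lemma 3.** *For every child $y$ of $x$ there is a population $L_y$ on subsets of $V_x$ with $|L_y|\le64dt^2$ and*
$$M_x\equiv L_y+\mathcal E_yM_y.$$

*Proof.* In step 1, a block of $\mathcal P_y$ loses exactly its intersection with the union of $\Pi_y$. These blocks contribute $\mathcal E_yI(\mathcal P_y)$ to $I(\mathcal P_y^*)$.

A member of $\Pi_y$ loses its intersection with the other members of $\Pi_y$, and we must also decide its intersection with the blocks of $\mathcal P_y$. We give the mask priority there: in step 1, *a member of $\Pi_y$ is compared only with the other members of $\Pi_y$*. The family stays disjoint, since the blocks have already given up the union of $\Pi_y$. A Poisson variable $N$ of mean $\ell$ satisfies $E[N\psi(N-1)]=\ell\,E[\psi(N)]$. So, seen from any one member, the rest of $\Pi_y$ is distributed as a fresh copy of $\Pi_y$ (the Mecke formula). The members of $\Pi_y$ therefore contribute $\mathcal E_y\Lambda_y$, and
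$$I(\mathcal P_y^*)=\mathcal E_yM_y.$$

Let $\mathcal H^-$ and $\mathcal H^+$ be $\mathcal H_x$ conditioned on omitting and on including $y$, respectively. Then
$$\Lambda_x=2Q_\sigma(\mathcal H^-)+2Q_\sigma(\mathcal H^+),\qquad \sum_{y'\ne y}I(\mathcal P_{y'}^*)=2I(\mathcal H^-).$$
Consequently
$$M_x=\mathcal E_yM_y+2\big(I(\mathcal H^-)+Q_\sigma(\mathcal H^-)\big)+2Q_\sigma(\mathcal H^+).$$
By Lemma 2 we may take $L_y=2Q_\tau(\mathcal H^-)+2Q_\sigma(\mathcal H^+)$. Its mass is at most $2(|\tau|+|\sigma|)\le64dt^2$. □

For a path $x_0,\dots,x_d$ from the root to a leaf, define
$$\mu_d=M_{x_d},\qquad \mu_{i-1}=L_{x_i}+\mathcal E_{x_i}\mu_i\quad(1\le i\le d).$$
Put $H=64d^2t^2$ and suppose that $H\le k$. Then $|\mu_0|\le H+k\le2k$. The user distribution of the path is $D=\mu_0/(2k)$, with the remaining probability given to users who like nothing.

**Lemma 4.** *This distribution has the following properties.*

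*(a) $OPT\ge1/4$, and every $S$ disjoint from $V_{x_d}$ has $f(S)\le(2H/k)\,OPT$.*

*(b) If $|S\cap V_{x_i}|\le t$, then the law of the click set $X\cap S$ depends on the path only through $x_0,\dots,x_i$.*

*Proof.* Unrolling the recursion gives
$$\mu_0=\sum_{j=1}^{i}\mathcal E_{x_1}\cdots\mathcal E_{x_{j-1}}L_{x_j}+\mathcal E_{x_1}\cdots\mathcal E_{x_i}\mu_i.\tag{4}$$

For (a), take $i=d$. By (3), each of the $k$ singletons of $\mu_d$ survives all the erosions with probability at least $1/2$. So $f(V_{x_d})\ge1/4$. The other terms have total mass at most $H$, so a set missing $V_{x_d}$ has value at most $H/(2k)$.

For (b), Lemma 3 and induction give $\mu_i\equiv M_{x_i}$. Let $\nu$ be the last term of (4). It lives on subsets of $V_{x_i}$, and its values $\nu[J]$ for $1\le|J|\le t$ are determined by $x_0,\dots,x_i$. For nonempty $Y\subseteq S$,
$$\nu\{X:X\cap S=Y\}=\sum_{Y\subseteq J\subseteq S\cap V_{x_i}}(-1)^{|J\setminus Y|}\,\nu[J],$$
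which involves only those values. The other terms of (4) are also determined by $x_0,\dots,x_i$. The probability of no click is the complement of the rest. □

**Key Results.** It remains to show that a learner of small width rarely places more than $t$ articles under a node it has not yet found.

**Theorem 2.** *Let $c\ge1$, $r\ge1$, $K\ge k$ and $n\ge(kK)^{5(r+1)}$. For every $r$-stage learner of width $K$ that uses at most $n^c$ users, there is a distribution with $OPT\ge1/4$ on which its output satisfies*
$$E[f(S)]\le O(c^2r^4/k)\cdot OPT.$$

*Proof.* Set $d=r+1$, $t=\lceil5(c+1)d\rceil$ and $B=\lfloor(n/k)^{1/d}\rfloor$. Then $H=O(c^2r^4)$, so the claim is trivial unless $H\le k$. The assumption on $n$ gives
$$B\ge\frac{n^{1/d}}{kK}\ge n^{4/(5d)}\ge(kK)^4.$$
Articles outside the tree are liked by nobody. Choose the path uniformly at random.

Call a slate in stage $i$ *revealing* if it has more than $t$ articles in $V_{x_i}$. Consider a modified run in which revealing slates receive no clicks. It can be coupled with the true run so that the two agree unless a revealing slate occurs. By Lemma 4(b), the first $i-1$ stages of the modified run depend on the path only through $x_0,\dots,x_{i-1}$. Given these nodes and stages, $x_i$ is thus a uniformly random child of $x_{i-1}$.

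Let $p$ be the width vector of stage $i$. By Markov's inequality, $\sum_{a\in V_{x_i}}p_a$ exceeds $B^{-1/2}$ with probability at most $K/\sqrt B\le1/k$. When it does not, a given slate is revealing with probability at most
$$\binom k{t+1}B^{-(t+1)/2}\le B^{-(t+1)/4}\le n^{-(c+1)}.$$
So the modified run contains a revealing slate with probability at most $(r+1)/k$.

Given $x_0,\dots,x_r$ and the output of the modified run, $x_d$ is a uniformly random child of $x_r$. The output therefore meets $V_{x_d}$ with probability at most $k/B\le1/k$. By Lemma 4(a), the true run satisfies
$$E\big[f(S)/OPT\big]\le(2H+r+2)/k.$$
This is an average over paths, so it holds for some path. □

**Corollary 1.** *Fix $c>1$, and let $n$ be large enough in terms of $k$, $r$ and $c$. Consider $r$-stage learners with independent slots and at most $n^c$ users. The largest fraction of $OPT$ that such a learner can guarantee in expectation, over all distributions with $OPT\ge1/4$, is*
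$$\Theta\big(\min\{1,\,r^4/k\}\big),$$
*with constants depending only on $c$.*

*Proof.* Theorem 2 with $K=k$ shows that no learner does better. Conversely, by submodularity the best set of $k'\le k$ articles has value at least $(k'/k)\,OPT$. Apply Theorem 1 with $\epsilon=1/10$, $v=1/(4k)$ and $k'=\Theta(\min\{k,r^4\})$ slots, with $k'$ small enough that $r$ stages suffice. For fixed $k$ this takes $O(n\log n)$ users. If $r$ is too small to allow $k'\ge2$, use one stage to find a nearly best single article. □

For any catalog size, Theorem 2 shows that independent slots with polynomially many users need $\Omega(\min\{k^{1/4},\log n/\log k\})$ stages to reach a constant fraction. At $k=\lceil\log^4n\rceil$ this is $\Omega(\log n/\log\log n)$.

Finally, Theorem 1 cannot follow from submodularity alone. The next statement is the layered construction of (Karp, Upfal, and Wigderson 1988) and (Balkanski and Singer 2018) with our parameters. It places no restriction on the form of the queries.

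**Proposition 1.** *Let $c\ge1$ and $n\ge k^{10(r+1)}$. For general monotone submodular functions, an algorithm making $n^c$ value queries in $r$ rounds guarantees at most an $O(cr^2/k)$ fraction of the optimum.*

*Proof.* Take $d,t,B$ as in Theorem 2 with $K=k$. Fix a set $V_0$ of size $kB^d$, and let each $V_i$ be a uniformly random $1/B$ fraction of $V_{i-1}$. The function
$$g(S)=\min\Big\{k,\ \frac{|S|}k+|S\cap V_d|+\sum_{i<d}\min\{t,\,|S\cap(V_i\setminus V_{i+1})|\}\Big\}$$
is monotone and submodular, and $g(V_d)=k$.

A query with more than $k^2$ elements has value $k$. A smaller query chosen knowing only $V_0,\dots,V_{i-1}$ has more than $t$ elements in $V_i$ with probability at most $(k^2/B)^{t+1}\le n^{-(c+1)}$. When it has at most $t$, its value is determined by $V_0,\dots,V_i$. The coupling in Theorem 2 now shows that the output misses $V_d$ except with probability $2/k$. An output that misses $V_d$ has value at most $1+dt=O(cr^2)$. □

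## 6 Conclusion

For a large catalog and one independent sampler per slot, learning a diverse set takes $\Theta(k^{1/4})$ stages. Below that point, the guarantee grows as the fourth power of the number of stages.

Our lower bound does use the limit on coordination between slots. A learner that knew the tree and could correlate its slots freely would test every leaf in a single stage. Whether such learners can beat $k^{1/4}$ on all user distributions remains open.
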